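\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\T}{\mathcal T}
\newcommand{\tp}{\intercal}

\title{Linearizing transformed cumulative hazard estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Many parameters in survival analysis solve differential equations driven by cumulative hazards, and can be estimated by inserting a hazard estimate into the equation. Ryalen, Stensrud and Røysland showed that these plugin estimators are asymptotically Gaussian, and that a second equation estimates their covariance consistently. Their proof rests on the general weak convergence theory for stochastic integrals and stochastic differential equations. We give a short proof that does not invoke this theory. The error is split so that the feedback term is integrated against the true cumulative hazard, and the ordinary Gronwall inequality then applies path by path. One continuous derivative suffices in place of two, and the tightness assumption on the quadratic variation can be dropped. The accompanying consistency theorem is also proved directly.
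\end{abstract}
\maketitle

\section{Outline}

Hazards are convenient for modeling censored data, but scientific questions are often better expressed through quantities such as survival probabilities \cite{Hernan}. Ryalen, Stensrud and Røysland \cite{RSR} observed that many such quantities solve an equation $dX=F(X)\,dA$, where $A$ is a vector of cumulative hazards. Replacing $A$ by an estimator $\hat A$ gives an estimator $\hat X$. Their main result \cite[Theorem 2]{RSR} identifies the Gaussian limit of $\sqrt n(\hat X-X)$ and gives a consistent estimator of its covariance. The method has since been used for hypothesis testing \cite{Null} and for marginal structural models \cite{MSM}.

The proof in \cite{RSR} is the only one we know of at this level of generality. It makes two applications of the stability theorem for stochastic differential equations \cite[Theorem IX.6.9]{JS}, and it also uses the limit theorems for stochastic integrals and quadratic variations \cite[Theorems VI.6.22 and VI.6.26]{JS}. These results belong to a theory that allows general semimartingales in the limit \cite{JMP,KP}. For linear $F$, an alternative is to differentiate the product integral \cite{GJ}, but that route asks for a bound on the total variation of $\hat A$.

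Here the limiting driver $A$ is deterministic and of bounded variation, and we exploit this. With $W^n=\sqrt n(\hat A-A)$, the error can be split in two ways:
\begin{align*}
\sqrt n\,d(\hat X-X)&=\sqrt n\big(F(\hat X_-)-F(X)\big)\,d\hat A+F(X)\,dW^n\\
&=\sqrt n\big(F(\hat X_-)-F(X)\big)\,dA+F(\hat X_-)\,dW^n .
\end{align*}
The first line is used in \cite{RSR}, and leads to an equation with a random driver. We use the second. Its first term is handled by Gronwall's inequality. Its last term has a bounded integrand as long as $\hat X$ is near $X$, so the tightness assumption in \cite{RSR} bounds it almost by definition. The quadratic variation of this same term is the source term of the covariance estimator, and one more use of Gronwall's inequality finishes the proof.

Combining Gronwall's inequality with a continuous linear map is a classical method for density dependent Markov processes \cite[Chapter 11]{EK}. Related arguments are used for equations with small noise \cite[Chapter 2]{FW}, \cite{LSS}. Our contribution is to show that this method proves all of \cite[Theorem 2]{RSR}, including the covariance estimator, with no martingale or moment assumption on $W^n$. Our two lemmas are special cases of known results \cite[Section VI.6]{JS}, and we prove both from the definitions.

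\section{Parameters}

Let $A$ be a continuous $\mathbb R^k$-valued function of bounded variation on $[0,\T]$ with $A_0=0$. The parameter is a continuous $\mathbb R^d$-valued function that satisfies
\begin{equation}\label{eq:ode}
X_t=X_0+\int_0^tF(X_s)\,dA_s .
\end{equation}
The $d\times k$ matrix $F$ has columns $F_1,\dots,F_k$, and $\nabla F_j$ denotes the Jacobian of $F_j$. Two simple instances follow; see \cite{RSR} for many others.

\subsection{Survival curves}
The survival function $S=e^{-A}$ corresponds to $F(x)=-x$.

\subsection{Relative survival}
For two groups with cumulative hazards $A^1$ and $A^2$, the ratio $RS=S^1/S^2$ corresponds to $F(x)=(-x,\;x)$.

\section{Plugin estimators}

For each $n$, let $\hat A^n$ be a $k$-dimensional semimartingale starting at zero, relative to a filtration $(\mathcal F^n_t)$ that satisfies the usual conditions. This includes the counting process integrals considered in \cite{RSR}. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\|y\|=\sup_{t\le\T}|y_t|$ for the uniform norm of a path, and $[M]$ for the matrix of quadratic covariations of $M$. Convergence in law is denoted by $\Rightarrow$, and refers to the Skorohod topology for processes.

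The key assumption is predictable uniform tightness (P-UT), which goes back to Stricker \cite{Stricker}; see \cite[VI.6a]{JS}. A sequence $\{M^n\}$ of real semimartingales is P-UT if
\begin{equation}\label{eq:put}
\beta(c):=\sup P\Big(\Big|\sum_i h_i\,(M^n_{t_i}-M^n_{t_{i-1}})\Big|>c\Big)\longrightarrow0
\quad\text{as }c\to\infty .
\end{equation}
The supremum is over all $n$, all finite deterministic partitions $(t_i)$ of $[0,\T]$, and all $\mathcal F^n_{t_{i-1}}$-measurable $h_i$ with $|h_i|\le1$. A vector-valued sequence is P-UT if each component is. We need two consequences. All proofs are given in the Appendix.

\begin{lemma}\label{lem:int}
Let $\{M^n\}$ be P-UT, and let $H^n$ be adapted matrix-valued processes that are left-continuous with right limits. If $\|H^n\|$ is $O_P(1)$, or $o_P(1)$, then so is $\|\int_0^\cdot H^n\,dM^n\|$. If the $H^n$ are bounded by a common constant, then $\{\int_0^\cdot H^n\,dM^n\}$ is P-UT.
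\end{lemma}

\begin{lemma}\label{lem:qv}
Let $\{M^n\}$ be P-UT with $M^n\Rightarrow M$, where $M$ is a continuous martingale and $[M]$ is deterministic. Then $\|[M^n]-[M]\|=o_P(1)$.
\end{lemma}

\begin{definition}
Given an $\mathcal F^n_0$-measurable $\hat X^n_0$, the plugin estimator is an adapted càdlàg solution of
\begin{equation}\label{eq:Xhat}
\hat X^n_t=\hat X^n_0+\int_0^tF(\hat X^n_{s-})\,d\hat A^n_s .
\end{equation}
For differentiable $F$, put $\Gamma_j(x,v)=v\nabla F_j(x)^\tp+\nabla F_j(x)v$. Given an $\mathcal F^n_0$-measurable $\hat V^n_0$, the plugin covariance is an adapted càdlàg solution of
\begin{equation}\label{eq:Vhat}
\begin{split}
\hat V^n_t=\hat V^n_0&+\sum_{j=1}^k\int_0^t\Gamma_j(\hat X^n_{s-},\hat V^n_{s-})\,d\hat A^{n,j}_s\\
&+n\int_0^tF(\hat X^n_{s-})\,d[\hat A^n]_s\,F(\hat X^n_{s-})^\tp .
\end{split}
\end{equation}
\end{definition}

For counting process integrals, both equations are finite recursions over the jump times. We use them only until $\hat X^n$ first leaves a neighborhood of $X$, so no growth condition on $F$ is required.

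We first state the consistency result \cite[Theorem 1]{RSR}. It assumes no rate of convergence, and it is not used in the proof of the main theorem.

\begin{theorem}\label{thm:cons}
Suppose that
\begin{enumerate}[(i)]
\item $F$ is locally Lipschitz on an open set containing the path of $X$,
\item $|\hat X^n_0-X_0|+\|\hat A^n-A\|=o_P(1)$,
\item $\{\hat A^n\}$ is P-UT.
\end{enumerate}
Then $\|\hat X^n-X\|=o_P(1)$.
\end{theorem}

The main theorem concerns the scaled errors
\[
W^n=\sqrt n(\hat A^n-A),\qquad Z^n=\sqrt n(\hat X^n-X).
\]

\begin{theorem}\label{thm:main}
Suppose that
\begin{enumerate}[(i)]
\item $F$ is continuously differentiable on an open set containing the path of $X$,
\item $(Z^n_0,W^n)\Rightarrow(Z_0,W)$, where $W$ is a centered Gaussian martingale with independent increments, and $Z_0$ is a centered Gaussian vector independent of $W$,
\item $\{W^n\}$ is P-UT.
\end{enumerate}
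Put $M_t=\int_0^tF(X_s)\,dW_s$. Then the equation
\begin{equation}\label{eq:Z}
Z_t=Z_0+\sum_{j=1}^k\int_0^t\nabla F_j(X_s)Z_{s-}\,dA^j_s+M_t
\end{equation}
has a unique solution, this solution is a centered Gaussian process, and $Z^n\Rightarrow Z$.

Suppose moreover that $M$ is continuous, as it is when $W$ is. Then the covariance $V_t$ of $Z_t$ satisfies
\begin{equation}\label{eq:V}
V_t=V_0+\sum_{j=1}^k\int_0^t\Gamma_j(X_s,V_s)\,dA^j_s+\int_0^tF(X_s)\,d[W]_s\,F(X_s)^\tp ,
\end{equation}
and $\|\hat V^n-V\|=o_P(1)$ whenever $\hat V^n_0\to V_0$ in probability.
\end{theorem}

Theorem 2 of \cite{RSR} additionally assumes that $F$ has bounded and continuous derivatives up to order two, and that $\{[W^n]\}$ is P-UT. On the other hand, we have written out two conditions that are tacit in that statement and used in its proof. The next remarks show that neither can be omitted.

\begin{remark}
The proof in \cite{RSR} takes $W$ to be continuous. Our weaker condition, continuity of $M$, is necessary for \eqref{eq:V}. Indeed, \eqref{eq:V} forces its last term $[M]$ to be deterministic. Each jump $\Delta M_t$ is then a centered Gaussian vector with deterministic squared length $\Delta\Tr[M]_t$, and so it vanishes.
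\end{remark}

\begin{remark}
In \cite{RSR} the limits of $Z^n_0$ and $W^n$ are listed separately. This is equivalent to (ii) when $Z_0=0$, for instance when $X_0$ is known. In general it has to be read as (ii).

To see why, take $\T=1$, $F=1$, $A=0$ and $\hat A^n_t=n^{-1}\sum_{i\le nt}\xi_i$ with independent fair signs $\xi_i$, and reveal $W^n_1$ at time zero. The conditional mean of $\xi_i$ given the past is then $\mu_i=(\xi_i+\dots+\xi_n)/(n-i+1)$. For $W^n$, the sums in \eqref{eq:put} therefore have mean absolute value at most $1+n^{-1/2}\sum_iE|\mu_i|\le3$. So $\{W^n\}$ is P-UT, as is $[W^n]_t=\lfloor nt\rfloor/n$. If $Z^n_0=(-1)^nW^n_1$, both marginal laws converge, but the law of $Z^n_1$ does not. If $Z^n_0=-W^n_1$, the pair converges, but $V_1=0$ whereas \eqref{eq:V} gives $2$.
\end{remark}

\section{Plugin estimator examples}

The proof shows that $Z^n$ equals, up to a uniform $o_P(1)$ term, the solution of \eqref{eq:Z} with $(Z^n_0,W^n)$ in place of $(Z_0,W)$; see \eqref{eq:linear}. We write out this expansion for the two parameters above, under the assumptions of Theorem~\ref{thm:main} and with known initial value $1$.

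\subsection{Survival curves}
With the Nelson--Aalen estimator as input, \eqref{eq:Xhat} gives the Kaplan--Meier estimator. Equation \eqref{eq:Z} reads $dZ=-Z\,dA-S\,dW$, with solution $Z=-SW$. We recover the familiar expansion
\[
\sqrt n(\hat S^n-S)=-S\,W^n+o_P(1).
\]

\subsection{Relative survival}
Here $dZ=Z\,d(A^2-A^1)+RS\,d(W^2-W^1)$, and hence
\[
\sqrt n\big(\widehat{RS}{}^n-RS\big)=RS\,(W^{n,2}-W^{n,1})+o_P(1).
\]

\section*{Appendix: Proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

We use the continuous mapping theorem and basic stochastic calculus for one semimartingale at a time \cite[Section I.4]{JS}. In particular, along partitions with mesh tending to zero, the left-point Riemann sums of an adapted left-continuous process $H$ converge to $\int H\,dM$, and the sums of squared increments converge to $[M]$. Both limits are uniform in probability \cite[I.4.44, I.4.47]{JS}.

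\subsection{Proof of Lemma \ref{lem:int}}
\begin{proof}
It suffices to treat real processes. First let $|H|\le1$, and let
\[
\Sigma_l=\sum_{i\le l}H_{t_{i-1}}(M^n_{t_i}-M^n_{t_{i-1}})
\]
be the Riemann sums along a dyadic partition. Taking $h_i=H_{t_{i-1}}1\{\max_{l<i}|\Sigma_l|\le c\}$ in \eqref{eq:put} gives $P(\max_l|\Sigma_l|>c)\le\beta(c)$. Refining the partition gives $P(\|\int H\,dM^n\|>c)\le\beta(c)$.

For general $H$, truncation at $\pm b$ leaves the Riemann sums unchanged on $\{\|H\|\le b\}$. Hence
\[
P\Big(\Big\|\int_0^\cdot H\,dM^n\Big\|>bc\Big)\le P(\|H\|>b)+\beta(c)
\qquad\text{for all }b,c>0 .
\]
The $O_P$ and $o_P$ claims follow by choosing $c$ large and then $b$ large or small, respectively. The last claim follows by applying the inequality to $H^n\sum_ih_i1_{(t_{i-1},t_i]}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:qv}}
\begin{proof}
For a path $w$ and $t_i=i\T/m$, define
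\begin{align*}
Q_m(w)_t&=\sum_{i=1}^m(w_{t\wedge t_i}-w_{t\wedge t_{i-1}})(w_{t\wedge t_i}-w_{t\wedge t_{i-1}})^\tp ,\\
D_m(w)_t&=\sum_{i=1}^m(w_{t-}-w_{t_{i-1}})1_{(t_{i-1},t_i]}(t),\\
\phi_m(w)&=1\wedge\big(\|Q_m(w)-[M]\|+\|D_m(w)\|\big).
\end{align*}
Each $\phi_m$ is continuous in the uniform norm and $M$ has continuous paths, so $E\phi_m(M^n)\to E\phi_m(M)$ as $n\to\infty$. Also $E\phi_m(M)\to0$ as $m\to\infty$. We can therefore choose $m=m(n)$ so that $E\phi_m(M^n)\to0$. Integration by parts on each interval of the partition gives
\[
[M^n]=Q_m(M^n)-J-J^\tp,\qquad J=\int_0^\cdot D_m(M^n)\,d(M^n)^\tp .
\]
By the choice of $m$, both $\|Q_m(M^n)-[M]\|$ and $\|D_m(M^n)\|$ are $o_P(1)$. By Lemma~\ref{lem:int}, so is $\|J\|$.
\end{proof}

\subsection{Notation for both theorems}
We drop the index $n$ from the estimators. Let $a_t$ be the sum of the total variations of $A^1,\dots,A^k$ on $[0,t]$. Since $a$ is continuous, left limits make no difference in integrals against $dA$ or $da$. Gronwall's inequality states that a càdlàg function with $|y_t|\le b+L\int_0^t|y_s|\,da_s$ on $[0,u]$ satisfies $|y_t|\le be^{La_t}$ there. We write $\|y\|_u=\sup_{t\le u\wedge\T}|y_t|$.

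Choose $\delta>0$ so that the closed $\delta$-neighborhood $\mathcal K$ of the path of $X$ lies in the open set in (i). As $\mathcal K$ is compact, some $L$ is both a bound and a Lipschitz constant for $F$ on $\mathcal K$. For Theorem~\ref{thm:main}, let $L$ also bound each $|\nabla F_j|$ on $\mathcal K$. With $\inf\emptyset=\infty$, set
\[
\sigma=\inf\{t\le\T:|\hat X_t-X_t|>\delta\},\qquad
\bar X_s=\begin{cases}\hat X_{s-},&0<s\le\sigma,\\ X_s,&\text{otherwise.}\end{cases}
\]
The process $\bar X$ is adapted and left-continuous with right limits, and $\|\bar X-X\|\le\delta$. By right-continuity,
\begin{equation}\label{eq:exit}
P(\sigma\le\T)\le P\big(\|\hat X-X\|_\sigma\ge\delta\big).
\end{equation}

Finally, $|F(X_t)-F(X_s)|\le L^2|a_t-a_s|$. Thus
\[
(\Phi w)_t=F(X_t)w_t-\int_0^t\big(dF(X_s)\big)\,w_s
\]
defines a linear map on càdlàg paths that is bounded in the uniform norm. Integration by parts gives $\Phi w=\int_0^\cdot F(X)\,dw$ for every semimartingale $w$ starting at zero.

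\subsection{Proof of Theorem \ref{thm:cons}}
We need a bound in probability for an equation with linear growth. Bounds of this type appear in \cite[Section 2]{JP}. We obtain ours by taking a logarithm, as in standard non-explosion arguments.

\begin{proof}
Put $H=\hat X_0-X_0+\Phi(\hat A-A)$, $G=F(\bar X)-F(X)$ and $U=\int_0^\cdot G\,d\hat A$. Up to time $\sigma$ we have $\hat X-X=H+U$, and afterwards $G=0$. Hence $|G|\le L(\|H\|+|U_-|)$. By (ii), there are positive numbers $\epsilon_n\to0$ with $P(\|H\|>\epsilon_n)\to0$.

Let $Q=\epsilon_n^2+|U|^2$. By concavity, the second order and jump terms in Itô's formula for $\log Q$ are nonpositive, so
\[
\log\frac{Q_t}{\epsilon_n^2}\le\int_0^t\frac{dQ_s}{Q_{s-}}
\le\int_0^t\frac{2U_{s-}^\tp G_s}{Q_{s-}}\,d\hat A_s+\int_0^t\frac{|G_s|^2}{Q_{s-}}\,d\Tr[\hat A]_s .
\]
On $\{\|H\|\le\epsilon_n\}$ the last two integrands are bounded by $3L$ and $2L^2$. Lemma~\ref{lem:int} shows that the first of these integrals is $O_P(1)$ uniformly in $t$, and that $\Tr[\hat A]_\T=|\hat A_\T|^2-2\int_0^\T\hat A_-^\tp\,d\hat A=O_P(1)$. Therefore $\|U\|=O_P(\epsilon_n)$ and $\|\hat X-X\|_\sigma=o_P(1)$. The claim follows from \eqref{eq:exit}.
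\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
\emph{Step 1: the limit equation.}
For a càdlàg path $h$, let $Bh=\sum_j\int_0^\cdot\nabla F_j(X)h\,dA^j$. Since $\|B^mh\|\le(La_\T)^m\|h\|/m!$, the equation $y=h+By$ has the unique solution
\[
y=\Psi h:=\sum_{m\ge0}B^mh,\qquad\text{and}\qquad\|\Psi h\|\le e^{La_\T}\|h\| .
\]
Thus $M=\Phi W$, and $Z=\Psi(Z_0+\Phi W)$ is the unique solution of \eqref{eq:Z}. Both processes are centered Gaussian, since they arise from $(Z_0,W)$ through linear combinations, integrals against deterministic measures, and limits.

The maps $\Phi$ and $\Psi=\mathrm{id}+\Psi B$ are also Skorohod continuous. Indeed, each has the form $w\mapsto gw+Kw$, where $g$ is a continuous function and $K$ is a linear map into continuous paths with $\|Kw\|\le C\int_0^\T|w|\,da$. A Skorohod convergent sequence converges boundedly outside a countable set of times, so its image under $K$ converges uniformly.

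\smallskip
\emph{Step 2: the rate.}
Define
\[
M^n=\int_0^\cdot F(\bar X_s)\,dW^n_s .
\]
The integrand is bounded by $L$, so by Lemma~\ref{lem:int}, $\|M^n\|=O_P(1)$ and $\{M^n\}$ is P-UT. Insert $\hat A=A+n^{-1/2}W^n$ into \eqref{eq:Xhat} and subtract \eqref{eq:ode}. For $t\le\sigma$ this gives
\begin{equation}\label{eq:error}
Z^n_t=Z^n_0+M^n_t+\int_0^t\sqrt n\big(F(\bar X_s)-F(X_s)\big)\,dA_s .
\end{equation}
The last integrand is bounded by $L|Z^n_{s-}|$, so Gronwall's inequality yields
\[
\|Z^n\|_\sigma\le e^{La_\T}\big(|Z^n_0|+\|M^n\|\big)=O_P(1).
\]
By \eqref{eq:exit}, $P(\sigma=\infty)\to1$. Consequently $\|Z^n\|=O_P(1)$ and $\|\bar X-X\|=o_P(1)$.

\smallskip
\emph{Step 3: convergence in law.}
Lemma~\ref{lem:int}, with integrand $F(\bar X)-F(X)$, now gives
\begin{equation}\label{eq:noise}
\|M^n-\Phi W^n\|=o_P(1).
\end{equation}
Let $\omega$ be a common modulus of continuity of the $\nabla F_j$ on $\mathcal K$. On $\{\sigma=\infty\}$, the mean value inequality shows that the integral in \eqref{eq:error} equals $BZ^n+R^n$, where
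\[
\|R^n\|\le a_\T\,\|Z^n\|\,\omega\big(\|\bar X-X\|\big)=o_P(1).
\]
On that event we therefore have $Z^n=\Psi(Z^n_0+M^n+R^n)$. Since $\Psi$ is linear and bounded,
\begin{equation}\label{eq:linear}
\big\|Z^n-\Psi(Z^n_0+\Phi W^n)\big\|=o_P(1).
\end{equation}
By (ii) and the continuous mapping theorem, \eqref{eq:noise} gives $M^n\Rightarrow M$, and \eqref{eq:linear} gives $Z^n\Rightarrow Z$.

\smallskip
\emph{Step 4: the covariance equation.}
This computation is the one in \cite{RSR}. From now on $M$ is continuous. It is a square integrable martingale in the filtration generated by $Z_0$ and $W$. It has independent increments, so $[M]=\int_0^\cdot F(X)\,d[W]\,F(X)^\tp$ is deterministic. Integration by parts gives
\[
d(ZZ^\tp)=\sum_j\Gamma_j(X,ZZ^\tp)\,dA^j+d[M]+Z\,dM^\tp+dM\,Z^\tp .
\]
By Doob's inequality and the bound on $\Psi$, we have $E\|Z\|^2<\infty$, so the last two terms integrate to mean zero martingales. As $\Gamma_j$ is linear in its second argument, taking expectations gives \eqref{eq:V}.

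\smallskip
\emph{Step 5: the covariance estimator.}
Since $A$ is continuous and of bounded variation, $n[\hat A]=[W^n]$. Up to time $\sigma$, the last term in \eqref{eq:Vhat} is therefore exactly $[M^n]$. Let $\rho=\sigma\wedge\inf\{t\le\T:|\hat V_t-V_t|>1\}$. Subtracting \eqref{eq:V} from \eqref{eq:Vhat} gives, for $t\le\rho$,
\[
\hat V_t-V_t=\eta_t+\sum_j\int_0^t\Gamma_j(\bar X_s,\hat V_{s-}-V_s)\,dA^j_s ,
\]
where
\begin{align*}
\eta_t={}&(\hat V_0-V_0)+\big([M^n]_t-[M]_t\big)\\
&+\sum_j\int_0^t\big(\Gamma_j(\bar X_s,V_s)-\Gamma_j(X_s,V_s)\big)\,dA^j_s\\
&+n^{-1/2}\sum_j\int_0^t1_{(0,\rho]}(s)\,\Gamma_j(\bar X_s,\hat V_{s-})\,dW^{n,j}_s .
\end{align*}
All four terms are $o_P(1)$ uniformly in $t$. For the first this is assumed. For the second it is Lemma~\ref{lem:qv}, whose hypotheses were verified in Steps 2--4. The third is at most $2a_\T\|V\|\,\omega(\|\bar X-X\|)$. The fourth is $O_P(n^{-1/2})$ by Lemma~\ref{lem:int}, because its integrands are bounded by $2L(\|V\|+1)$.

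Since $|\Gamma_j(x,v)|\le2L|v|$ for $x\in\mathcal K$, Gronwall's inequality gives
\[
\|\hat V-V\|_\rho\le e^{2La_\T}\|\eta\|=o_P(1).
\]
On $\{\rho<\sigma\}$ the left side is at least $1$, so $P(\rho<\sigma)\to0$. Hence $P(\rho=\infty)\to1$, and $\|\hat V-V\|=o_P(1)$.
\end{proof}

\end{document}
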